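\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{procedure}{Procedure}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}

\title{\bf Uniformly More Powerful Familywise Error Rate Controlling Procedures for Discrete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact tests for count data give discrete $p$-values whose null distributions are known but differ from test to test. Zhu and Guo used these distributions to modify the Bonferroni, Holm and Hochberg procedures. They proved that the first two control the familywise error rate (FWER) under arbitrary dependence, and that the third does so in two special cases. In this paper both results are strengthened. Under arbitrary dependence, we give a step-down procedure with closed-form adjusted $p$-values that uniformly improves the modified Holm procedure. We then determine, for levels $\alpha\le 1/2$, the most powerful $\alpha$-consistent and $p$-value monotone improvement of the new procedure, and show that it can be computed in polynomial time. Under independence or positive regression dependence, we prove that the modified Hochberg procedure controls the FWER for any number of hypotheses and any null distributions. This follows from the validity of a still more powerful step-up procedure. None of the procedures is randomized. Examples with binomial exact tests illustrate the gains.
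\end{abstract}

\section{Introduction}

When many adverse events are compared between two arms of a trial, each comparison is usually made by an exact test based on a few counts. Each $p$-value then has only a few attainable values. The procedures of Bonferroni, Holm \cite{holm}, Hochberg \cite{hochberg} and Hommel \cite{hommel} ignore this, and their familywise error rate (FWER) can fall far below the nominal level.

Several remedies are available. Tarone \cite{tarone}, Hommel and Krummenauer \cite{hk} and Roth \cite{roth} discard tests whose smallest attainable $p$-value is too large. Rom \cite{rom}, Westfall and Wolfinger \cite{ww}, Gutman and Hochberg \cite{gh}, Ristl et al.\ \cite{ristl} and Corradini et al.\ \cite{corradini} exploit the joint null distribution, and He and Heyse \cite{hh} its bivariate marginals. When only the univariate marginals are known, the standard device is to replace the Bonferroni bound by the sum of the null distribution functions \cite{ww,wt,dohler,hh,zg}. Zhu and Guo \cite{zg} studied the resulting modified Bonferroni, Holm and Hochberg procedures. They showed that the first two control the FWER under arbitrary dependence and dominate the Tarone-type procedures, and that all three are $\alpha$-consistent and $p$-value monotone.

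Two issues were left open in \cite{zg}. One is optimality under arbitrary dependence. For continuous $p$-values, the Holm procedure and its weighted version have known optimality properties \cite{gs,lg}. The other is the validity of the modified Hochberg procedure. This was proved only for identically distributed null $p$-values, where the procedure coincides with Hochberg's, and for two hypotheses whose $p$-values take two values each. The procedure is available in software \cite{dj}, but we know of no general proof. Similar constructions do fail: step-up versions of weighted Holm procedures need not control the FWER \cite{tl}, and the analogous modification of the Benjamini--Hochberg procedure need not control the false discovery rate \cite{ddr}. P\'erier et al.\ \cite{perier} recently gave a Simes-type inequality for heterogeneous $p$-values, under independence and for the purpose of bounding the number of false discoveries.

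In this paper we address both issues, using only the marginal null distributions. (i) Under arbitrary dependence, the modified Holm procedure can be uniformly improved without losing $\alpha$-consistency, $p$-value monotonicity or closed-form adjusted $p$-values (Theorem \ref{th:lex}). (ii) Among all $\alpha$-consistent and $p$-value monotone procedures that improve on the new one, there is a single most powerful procedure at levels $\alpha\le1/2$. In particular, it admits no further improvement of this kind at those levels. We describe it explicitly and compute it in polynomial time (Theorems \ref{th:scan} and \ref{th:opt}, Proposition \ref{pr:short}). (iii) Under positive regression dependence, a new step-up procedure controls the FWER and dominates both of the preceding procedures as well as the modified Hochberg procedure. The latter is therefore valid for all null distributions (Theorem \ref{th:up}).

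Section 2 fixes the notation and recalls the existing procedures. Section 3 contains the new procedures and their properties, Section 4 gives numerical examples, and Section 5 concludes. The proofs are collected in the appendix.

\section{Preliminary}

Let $H_1,\dots,H_m$ be the hypotheses, $I_0$ the index set of the true ones, and $\alpha\in(0,1)$ the level. The $p$-value $P_j$ takes values in a finite or countable set $\PP_j\subset(0,1]$ and has distribution function $F_j$ when $H_j$ is true. As in \cite{zg}, we assume the following throughout.

\begin{assumption}\label{as:marg}
Each $F_j$ is known, and $F_j(u)\le u$ for $u\in[0,1]$, with equality for $u\in\PP_j$.
\end{assumption}

A procedure assigns a set of rejected hypotheses to each level and each vector in $\prod_j\PP_j$. Its FWER is the probability of rejecting a true hypothesis. It \emph{controls the FWER under arbitrary dependence} if this probability is at most $\alpha$ for every $I_0$ and every law on $\prod_j\PP_j$ with marginals $F_j$, $j\in I_0$. For step-up procedures we use positive regression dependence on a subset (PRDS) \cite{by}. We need it only among the true null $p$-values, and it holds when these are independent.

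\begin{assumption}[PRDS]\label{as:prds}
For each $j\in I_0$ and each bounded, coordinatewise non-decreasing function $\phi$ of $(P_i)_{i\in I_0}$, the expectation $E(\phi\mid P_j\le t)$ is non-decreasing on $\{t:F_j(t)>0\}$.
\end{assumption}

One procedure \emph{dominates} another if it always rejects every hypothesis that the other rejects. A procedure is \emph{$\alpha$-consistent} if no rejection is lost when the level is raised. It is \emph{$p$-value monotone} if no rejection is lost when some $p$-values are lowered.

Let $P_{(1)}\le\dots\le P_{(m)}$ be the ordered $p$-values, with ties broken in favor of the smaller index. The indexing is fixed in advance. We write $(i)$ for the index of rank $i$, and put
\[
I_l=\{(l),\dots,(m)\},\qquad B_k=\sum_{j=k}^mF_{(j)}(P_{(k)}).
\]
In terms of their adjusted $p$-values, the procedures of Zhu and Guo \cite{zg} are as follows.

\begin{procedure}[Modified Bonferroni]
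Reject $H_i$ if $\sum_{j=1}^mF_j(P_i)\le\alpha$.
\end{procedure}

\begin{procedure}[Modified Holm]\label{p:mholm}
Reject $H_{(i)}$ if $\max_{k\le i}B_k\le\alpha$.
\end{procedure}

\begin{procedure}[Modified Hochberg]\label{p:mhoch}
Reject $H_{(i)}$ if $\min_{k\ge i}B_k\le\alpha$.
\end{procedure}

We also make a comparison with the procedure of Hommel \cite{hommel}.

\begin{procedure}[Hommel]\label{p:hommel}
Let $n$ be the largest integer in $\{1,\dots,m\}$ such that $P_{(m-n+r)}>r\alpha/n$ for all $r=1,\dots,n$. Reject $H_i$ if $P_i\le\alpha/n$. If there is no such $n$, reject all hypotheses.
\end{procedure}

\section{Proposed Procedures for Discrete Data}

We first arrange the attainable values of all the tests in one order. An \emph{atom} of $j$ is a pair $(j,u)$ with $u\in\PP_j$, and its \emph{mass} is $w(j,u)=F_j(u)-F_j(u-)\le u$. Write $(j,u)\prec(k,v)$ if $u<v$, or if $u=v$ and $j<k$. For an atom $e=(k,v)$, the total mass of the atoms of $j$ that precede $e$ is
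\[
F_j[e]=\begin{cases}F_j(v),&j<k,\\ F_j(v-),&j\ge k.\end{cases}
\]
The \emph{observed} atoms are $e_j=(j,P_j)$, so that $e_{(1)}\prec\dots\prec e_{(m)}$. For ranks $j\ge k$, let
\[
G_{jk}=F_{(j)}[e_{(k)}].
\]
Thus $G_{jj}$ is the probability under $H_{(j)}$ of a $p$-value strictly below the one observed. Also, $G_{jk}$ is non-decreasing in $k$, and $G_{jk}\le F_{(j)}(P_{(k)})\le P_{(k)}$. Hence
\begin{equation}\label{eq:GB}
P_{(k)}+\sum_{j>k}G_{jk}\le B_k .
\end{equation}

\subsection{A new step-down procedure}

At each step the modified Holm procedure uses only the smallest remaining $p$-value. For discrete data, the larger ones can be used too, even under arbitrary dependence.

\begin{procedure}[Lexicographic Holm]\label{p:lex}
For $l=1,\dots,m$, let
\begin{equation}\label{eq:T}
T_l=\min_{l\le k\le m}\Big\{\sum_{j=l}^{k-1}G_{jj}+P_{(k)}+\sum_{j=k+1}^mG_{jk}\Big\}.
\end{equation}
Reject $H_{(i)}$ if $T_1,\dots,T_i$ are all at most $\alpha$.
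\end{procedure}

\begin{theorem}\label{th:lex}
Under Assumption \ref{as:marg}, Procedure \ref{p:lex} strongly controls the FWER at level $\alpha$ under arbitrary dependence, and it dominates Procedure \ref{p:mholm} (Modified Holm).
\end{theorem}

The adjusted $p$-value of $H_{(i)}$ is $\min\{1,\max_{l\le i}T_l\}$. For uniform null distributions the minimum in \eqref{eq:T} is attained at $k=l$, and the formula gives the Holm procedure. For discrete ones the gain can be substantial. Take $\PP_1=\{a,1\}$ and $\PP_2=\{a-\epsilon,a+\epsilon,1\}$, with $a\le 1/2$ and small $\epsilon>0$. At $(P_1,P_2)=(a,a+\epsilon)$, both adjusted $p$-values fall from $2a-\epsilon$ to $a+\epsilon$.

The first sum in \eqref{eq:T} vanishes when the $p$-values concerned take their smallest attainable values. This extends Proposition 3.4 of \cite{zg} from two hypotheses to any number.

\begin{proposition}\label{pr:two}
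Suppose that each $\PP_j$ has at most one point in $(0,\alpha]$. Then, at level $\alpha$, Procedure \ref{p:lex} dominates Procedure \ref{p:mhoch} (Modified Hochberg), which therefore controls the FWER under arbitrary dependence.
\end{proposition}

\subsection{An optimal closed procedure}

We now find how far Procedure \ref{p:lex} can itself be improved. In this subsection, and in every statement about Procedure \ref{p:scan}, the sets $\PP_j$ are finite, as they are for Fisher's exact test and the binomial exact test. The procedure is a closed test \cite{marcus} whose local $p$-values come from one scan through the atoms.

\begin{procedure}[Closed scan]\label{p:scan}
For each nonempty $I\subseteq\{1,\dots,m\}$, compute $q_I$ as follows.
\begin{enumerate}
\item Set $L=0$ and $U=\infty$. No index is retired at the start.
\item Visit the atoms $(j,u)$, $j\in I$, in increasing order, ignoring those whose index has been retired. Write $w=w(j,u)$.
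\begin{enumerate}
\item If $u\ne P_j$ and $L+w<U$, \emph{pass} the atom: replace $L$ by $L+w$.
\item Otherwise \emph{retire} $j$, call $L+w$ its \emph{ceiling}, and replace $U$ by $\min\{U,L+w\}$.
\end{enumerate}
\item Let $q_I$ be the final value of $U$.
\end{enumerate}
Reject $H_i$ if $q_I\le\alpha$ for every $I$ containing $i$.
\end{procedure}

\begin{theorem}\label{th:scan}
Under Assumption \ref{as:marg}, Procedure \ref{p:scan} strongly controls the FWER at level $\alpha$ under arbitrary dependence, and it dominates Procedure \ref{p:lex}.
\end{theorem}

\begin{theorem}\label{th:opt}
Let $\alpha\le1/2$, and let $R$ be any $\alpha$-consistent and $p$-value monotone procedure. Suppose that, at every level in $[\alpha,2\alpha)$, $R$ controls the FWER under arbitrary dependence and dominates Procedure \ref{p:lex}. Then Procedure \ref{p:scan} dominates $R$ at level $\alpha$.
\end{theorem}

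The competitor $R$ need not be stepwise, and it may be tailored to the given $F_1,\dots,F_m$. In particular, Procedure \ref{p:scan} is admissible in the following sense: a valid, $\alpha$-consistent and $p$-value monotone procedure that dominates it must coincide with it at all levels up to $1/2$.

It is not necessary to scan all $2^m-1$ sets. Let $C^l_j$ be the ceiling of $(j)$ in the scan of $I_l$. For $1\le l<r\le k\le m$, put
\[
I_{lkr}=I_l\setminus\{(j):l<j\le k,\ C^l_j\le C^l_r\}.
\]
Let $\mathcal I$ consist of the sets $I_l$ and $I_{lkr}$.

\begin{proposition}\label{pr:short}
The adjusted $p$-value of $H_i$ in Procedure \ref{p:scan} is
\[
\min\big\{1,\ \max\{q_I:\ i\in I\in\mathcal I\}\big\}.
\]
Hence all adjusted $p$-values are obtained from at most $m+\binom{m+1}{3}$ scans.
\end{proposition}

\subsection{A new step-up procedure}

The modified Hochberg procedure rejects $H_{(i)}$ when $P_{(k)}+\sum_{j>k}F_{(j)}(P_{(k)})\le\alpha$ for some $k\ge i$. It turns out that the distribution functions may be evaluated at the smaller value $P_{(i)}$.

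\begin{procedure}[Sharpened Hochberg]\label{p:up}
For $i=1,\dots,m$, let
\[
S_i=\min_{i\le k\le m}\Big\{P_{(k)}+\sum_{j=k+1}^mG_{ji}\Big\}.
\]
Reject $H_{(1)},\dots,H_{(i^*)}$, where $i^*$ is the largest $i$ with $S_i\le\alpha$. If there is no such $i$, reject nothing.
\end{procedure}

Since $S_1\le\dots\le S_m\le1$, the adjusted $p$-value of $H_{(i)}$ is $S_i$.

\begin{theorem}\label{th:up}
Under Assumptions \ref{as:marg} and \ref{as:prds}, Procedure \ref{p:up} strongly controls the FWER at level $\alpha$. It dominates Procedures \ref{p:mhoch}, \ref{p:lex} and \ref{p:scan}. In particular, the modified Hochberg procedure strongly controls the FWER under PRDS for every $m$ and all $F_1,\dots,F_m$.
\end{theorem}

The proof shows that a false rejection forces a weighted Simes test of the true hypotheses to reject. The weights are the values of the true null distribution functions at the point where their sum crosses $\alpha$. They depend on the unknown set $I_0$, but they are not random, and the procedure does not need to know them.

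Procedure \ref{p:up} does not always dominate the Hommel procedure. The next result shows that the shortfall is limited, and that some shortfall is unavoidable.

\begin{proposition}\label{pr:hommel}
\begin{itemize}
\item[(i)] Procedure \ref{p:up} at level $\alpha$ dominates Procedure \ref{p:hommel} (Hommel) at level $6\alpha/7$.
\item[(ii)] For each $\alpha\le1/4$ there are $F_1,F_2,F_3$ for which no procedure controlling the FWER at level $\alpha$ under PRDS dominates both the Hommel and the modified Bonferroni procedures at level $\alpha$.
\end{itemize}
\end{proposition}

\subsection{Statistical property}

The new procedures keep the two properties emphasized in \cite{zg}.

\begin{proposition}\label{pr:mono}
Each of Procedures \ref{p:lex}, \ref{p:scan} and \ref{p:up} is $\alpha$-consistent and $p$-value monotone.
\end{proposition}

\begin{remark}\rm
The idea of refining a minimum $p$-value test by the remaining ordered $p$-values is due to Rom \cite{rom}, who used the joint null distribution. Procedure \ref{p:lex} shows that the idea gives a gain when only the marginals are known, and that the resulting closed test has a step-down form.

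Ristl et al.\ \cite{ristl} also give tests based on the marginals alone. These are Bonferroni tests with a separate threshold for each hypothesis, optimized at a fixed level or chosen greedily. Optimization at a fixed level does not ensure $\alpha$-consistency. The greedy rule with smallest increments is $\alpha$-consistent, but it can spend the whole level on one finely spaced test, so it need not dominate even the Bonferroni procedure. Our local tests are not of Bonferroni type.

The weighted Simes inequality behind Theorem \ref{th:up} is due to Benjamini and Hochberg \cite{bh} under independence, and is contained in Blanchard and Roquain \cite{br} under PRDS. What is new here is the choice of weights and the reduction to that inequality.
\end{remark}

\section{Numerical examples}

We give three constructed data sets that can be checked by hand. A pair $(x,y)$ records the numbers of events of one type in the control and treatment arms. The one-sided binomial exact $p$-value is $\Pr\{Bin(x+y,1/2)\le x\}$. In each data set, $H_1$ has counts $(0,5)$ and $H_2$ has counts $(2,9)$, so $P_1=64/2048$ and $P_2=67/2048$. Table \ref{tab} lists the remaining counts in index order, with the adjusted $p$-values of $H_1$.

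\begin{table}[ht]
\centering\small
\caption{Adjusted $p$-values of $H_1$. Values below $0.05$ are in bold.}\label{tab}
\medskip
\begin{tabular}{lcccccc}
\toprule
Other counts & Hommel & MHolm & MHoch & Proc.~\ref{p:lex} & Proc.~\ref{p:scan} & Proc.~\ref{p:up}\\
\midrule
$(3,3)$ & 0.0625 & 0.0527 & \textbf{0.0483} & \textbf{0.0483} & \textbf{0.0483} & \textbf{0.0483}\\
$(3,3),(2,3)$ & 0.0938 & 0.0840 & 0.0796 & 0.0527 & \textbf{0.0483} & \textbf{0.0483}\\
$(9,10),(4,4)$ & 0.0938 & 0.0506 & 0.0506 & 0.0506 & 0.0506 & \textbf{0.0462}\\
\bottomrule
\end{tabular}
\end{table}

In the first data set, in units of $1/2048$, we have $B_1=64+12+32=108$ and $T_1=T_2=67+32=99$. At $\alpha=0.05$ the modified Holm procedure rejects nothing, while Procedure \ref{p:lex} rejects two hypotheses under the same assumptions. In the second, $B_1=172$, $B_2=163$ and $T_1=108$. The scan of all four hypotheses retires index 4 without passing any of its atoms, and returns $99$. In the third, in units of $2^{-19}$, we have $B_1=16384+3072+5036+2048=26540$ and $S_1=17152+5036+2048=24236$. Thus each domination in Theorems \ref{th:lex}, \ref{th:scan} and \ref{th:up} can be strict at the usual level.

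\section{Conclusions}

With known marginal null distributions and arbitrary dependence, the modified Holm procedure is in general not admissible. Procedure \ref{p:lex} improves it in closed form, and Procedure \ref{p:scan} takes that improvement as far as $\alpha$-consistency and $p$-value monotonicity allow at levels up to $1/2$. Under PRDS, the modified Hochberg procedure is valid without restriction on the null distributions, and Procedure \ref{p:up} dominates it.

Theorem \ref{th:opt} does not cover randomized procedures or procedures designed for a single level, and it does not say that Procedure \ref{p:scan} is the only admissible improvement of the modified Holm procedure. We do not claim that Procedure \ref{p:up} is optimal under PRDS. Our comparisons hold for every data set, but we have not measured the average gain in power, which will depend on how coarse the tests are.

\section{Appendix}

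For a vector $x$ of attainable values, write $e_j(x)=(j,x_j)$, and write $q_I(x)$ for the result of the scan when $P=x$. The earlier of two atoms is denoted by $e\wedge e'$. In proving FWER control we may assume that $I_0\ne\emptyset$.

\subsection{Proof of Theorem \ref{th:lex}.}
\begin{proof}
For $k\in I$, define
\begin{equation}\label{eq:lambda}
\lambda_{I,k}(x)=x_k+\sum_{j\in I\setminus\{k\}}F_j[e_j(x)\wedge e_k(x)],\qquad
\lambda_I(x)=\min_{k\in I}\lambda_{I,k}(x).
\end{equation}
Then $T_l=\lambda_{I_l}(P)$. We first show that
\begin{equation}\label{eq:valid}
\Pr\{\lambda_{I_0}(P)\le\alpha\}\le\alpha .
\end{equation}
Let $E$ be a nonempty finite subset of $\{y\in\prod_{j\in I_0}\PP_j:\lambda_{I_0}(y)\le\alpha\}$. For each $y\in E$, list the atoms $e_j(y)$ in increasing order. Let $x\in E$ have the lexicographically last list, and let $k$ attain the minimum in $\lambda_{I_0}(x)$.

Take $y\in E$ with $y_k\ne x_k$. The lists of $x$ and $y$ first differ at or before the position of $e_k(x)$. At that position $x$ has an atom $e\preceq e_k(x)$, and $y$ has an atom $e_j(y)\prec e$. The index $j$ does not occur in the common initial part, so $e\preceq e_j(x)$. Thus $e_j(y)\prec e_j(x)\wedge e_k(x)$, which for $j=k$ means $y_k<x_k$. Consequently,
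\[
E\subseteq\{y:y_k\le x_k\}\cup\bigcup_{j\in I_0\setminus\{k\}}\{y:e_j(y)\prec e_j(x)\wedge e_k(x)\}.
\]
By the Bonferroni inequality, $E$ has probability at most $\lambda_{I_0,k}(x)\le\alpha$. The sample space is countable, so \eqref{eq:valid} follows.

Next we show that
\begin{equation}\label{eq:sub}
\lambda_I(P)\le T_l\qquad\text{whenever }(l)\in I\subseteq I_l .
\end{equation}
Let $k$ attain the minimum in \eqref{eq:T}, and let $k'$ be the largest rank with $k'\le k$ and $(k')\in I$. Then
\[
\lambda_{I,(k')}(P)=\sum_{j<k',\,(j)\in I}G_{jj}+P_{(k')}+\sum_{j>k,\,(j)\in I}G_{jk'}\le T_l,
\]
because $P_{(k')}\le P_{(k)}$ and $G_{jk'}\le G_{jk}$. This proves \eqref{eq:sub}, and therefore
\begin{equation}\label{eq:closure}
\max_{l\le i}T_l=\max_{I\ni(i)}\lambda_I(P).
\end{equation}
If a true hypothesis is rejected, \eqref{eq:closure} gives $\lambda_{I_0}(P)\le\alpha$. By \eqref{eq:valid}, the FWER is at most $\alpha$.

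Finally, taking $k=l$ in \eqref{eq:T} and using \eqref{eq:GB} gives $T_l\le B_l$, which proves the domination.
\end{proof}

\subsection{Proof of Proposition \ref{pr:two}.}
\begin{proof}
Suppose that $B_k\le\alpha$. Then $P_{(k)}\le\alpha$, so for $j\le k$ the value $P_{(j)}$ is the smallest point of $\PP_{(j)}$, and $G_{jj}=0$. By \eqref{eq:GB} and \eqref{eq:T}, $T_l\le B_k\le\alpha$ for all $l\le k$. Hence Procedure \ref{p:lex} rejects $H_{(1)},\dots,H_{(k)}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:scan}.}

Let $L_I(x)$ be the final value of $L$ in the scan of $I$. All masses are positive, and the following facts are immediate from the rules of the scan.
\begin{itemize}
\item[(S1)] $L$ never decreases, $U$ never increases, and $L<U$ throughout. The value $q_I(x)$ is the smallest ceiling, and $L_I(x)<q_I(x)$.
\item[(S2)] Each $j\in I$ is retired at an atom $(j,d_j)$ with $d_j\le x_j$. The passed atoms of $j$ are exactly those below $d_j$, so the ceiling of $j$ is at least $d_j$.
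\item[(S3)] $U$ strictly decreases only at observed atoms. All atoms before the first observed atom are passed.
\item[(S4)] If the scans for two vectors first take different decisions at $(j,u)$, then this atom is observed for exactly one of them. Calling that vector $y$ and the other $x$, we have $y_j=u<x_j$ and $q_I(y)\le L+w(j,u)<q_I(x)$.
\end{itemize}

\begin{proof}
Write $I=I_0$. For FWER control it suffices to show that $\Pr\{q_I(P)\le\alpha\}\le\alpha$. If some vector satisfies $q_I\le\alpha$, let $x$ maximize $q_I$ among such vectors. Let $e$ be the last atom at which $U$ strictly decreases in the scan for $x$. Let $\mathcal A$ consist of $e$ and the atoms passed before it. The total mass of $\mathcal A$ is $q_I(x)\le\alpha$.

Suppose that $q_I(y)\le\alpha$, so that $q_I(y)\le q_I(x)$. If the scans for $x$ and $y$ agree up to and including $e$, then $e$ is observed for $y$, by (S3). Otherwise, by (S4), the atom at which they first differ is observed for $y$ and passed for $x$. In both cases $y$ has an observed atom in $\mathcal A$. The Bonferroni inequality gives the required bound.

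For the domination, fix any $I$, $x$ and $k\in I$. The ceiling of $k$ equals $d_k$ plus the mass of the atoms of other indices passed before $(k,d_k)$. Such an atom of $j$ precedes both $e_j(x)$ and $e_k(x)$. So the ceiling is at most $\lambda_{I,k}(x)$, and $q_I(x)\le\lambda_I(x)$. Now apply \eqref{eq:closure}.
\end{proof}

\subsection{Proof of Theorem \ref{th:opt}.}
\begin{proof}
Let $R_\beta(x)$ be the index set rejected by $R$ at level $\beta$. Suppose that $h\in R_\alpha(x)$, but $q_I(x)>\alpha$ for some $I\ni h$. Replace $x$ by a coordinatewise minimal element of $\{x'\le x:q_I(x')>\alpha\}$. By monotonicity, $h\in R_\alpha(x)$ still holds. By minimality, $x_j=\min\PP_j$ for $j\notin I$. Put $L^*=L_I(x)$.

\medskip\noindent\textbf{Step 1. $L^*<2\alpha$.}
This is clear if no atom is passed. Otherwise let $(j,u)$ be the last passed atom, and $w$ its mass. Lower $x_j$ to $u$ to obtain $x'$. The two scans agree before $(j,u)$, so $q_I(x')>L^*-w$. In the scan for $x'$, ceilings assigned before $(j,u)$ exceed $L^*\ge w$, and the other ceilings are at least $u\ge w$ by (S2). So $q_I(x')\ge w$. Adding the two bounds and using minimality gives $L^*<2q_I(x')\le2\alpha$.

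Set $\beta=\max\{\alpha,L^*\}$ and $\bar q=\min\{q_I(x),1\}$. Then $\beta\in[\alpha,2\alpha)$. Since $2\alpha\le1$, we also have $\beta<\bar q$.

\medskip\noindent\textbf{Step 2. A joint law with $I_0=I$.}
In the scan for $x$, give each passed atom the interval $(L,L+w]$ over which $L$ moves at that atom. These intervals partition $(0,L^*]$. Let $z_j\le L^*$ be the value of $L$ when $j$ is retired. The intervals of the atoms of $j$ lie in $(0,z_j]$, and $z_j+w(j,d_j)\ge\bar q$ by (S1).

Let $Z$ be uniform on $(0,1]$. For $j\in I$, put $Y_j=u$ when $Z$ is in the interval of a passed atom $(j,u)$, and put $Y_j=d_j$ when $Z\in(z_j,\bar q]$. No atom of $j$ has received more probability than its mass. Hence $Y_j$ can be defined on the rest of $(0,1]$ so that it has distribution function $F_j$. For $j\notin I$, put $Y_j=x_j$. We take $Y$ as the vector of $p$-values.

\medskip\noindent\textbf{Step 3. The FWER of $R$ at level $\beta$.}
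If $Z\in(L^*,\bar q]$, then $Y\le x$, so $h\in R_\alpha(Y)\subseteq R_\beta(Y)$.

Suppose instead that $Z$ lies in the interval $(L,L+w]$ of a passed atom $e=(k,u)$, so that $e_k(Y)=e$. If $j\in I\setminus\{k\}$ was retired before $e$, then $z_j\le L<Z<\bar q$, and $Y_j=d_j$. If it was not, all its atoms before $e$ were passed. In either case, $F_j[e_j(Y)\wedge e]$ is at most the mass of the atoms of $j$ passed before $e$. For $j\notin I$ this quantity is zero, because $Y_j=\min\PP_j$. Also, $u$ is the mass of the atoms of $k$ passed up to and including $e$. Therefore
\[
\lambda_{J,k}(Y)\le L+w\le\beta\qquad\text{for every }J\supseteq I.
\]
Rank the hypotheses according to $Y$, and let $i$ be the smallest rank of a member of $I$. For $l\le i$ we have $I_l\supseteq I$, and so $T_l\le\beta$. Thus Procedure \ref{p:lex} rejects the true hypothesis $H_{(i)}$ at level $\beta$, and so does $R$.

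We have shown that $R$ makes a false rejection at level $\beta$ whenever $Z\le\bar q$. Its FWER is at least $\bar q>\beta$, a contradiction.
\end{proof}

\subsection{Proof of Proposition \ref{pr:short}.}
\begin{proof}
It suffices to show that each nonempty $I$ is contained in some $I'\in\mathcal I$ with $q_{I'}\ge q_I$. Let $l$ be the smallest rank in $I$. By enlarging $I$ within $I_l$, we may assume that
\begin{equation}\label{eq:max}
q_J<q_I\qquad\text{whenever }I\subsetneq J\subseteq I_l .
\end{equation}
We show that then $I\in\mathcal I$. Put $K=I_l\setminus I$, and assume that $K\neq\emptyset$.

Let $M=P_{(l)}$, and let $A$ be the mass of the atoms of $I$ that precede $e_{(l)}$. Then $A\le L_I<q_I\le A+M$. For $f\in K$, let $(f,u_f)$ be the first atom of $f$ after $e_{(l)}$, and let $z_f\ge A$ be the value of $L$ when the scan of $I$ reaches the position of this atom. Put
\[
b_f=F_f[e_{(l)}]=u_f-w(f,u_f),\qquad c_f=z_f+w(f,u_f).
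\]
Since $u_f\ge M$,
\begin{equation}\label{eq:bc}
w(f,u_f)\ge M-b_f,\qquad b_f+c_f\ge A+M\ge q_I .
\end{equation}

We claim that
\begin{equation}\label{eq:claim}
c_f\le L_I\quad\text{and}\quad P_f=u_f\qquad(f\in K).
\end{equation}
From $e_{(l)}$ until $(f,u_f)$, the scan of $I\cup\{f\}$ is the scan of $I$ with $L$ and $U$ increased by $b_f$. If it passed $(f,u_f)$, we would have $q_{I\cup\{f\}}>b_f+c_f\ge q_I$, contrary to \eqref{eq:max}. So $f$ is retired there, with ceiling $b_f+c_f$. If $c_f>L_I$, this ceiling changes no later decision, and $q_{I\cup\{f\}}=b_f+\min\{q_I,c_f\}\ge q_I$, again contrary to \eqref{eq:max}. Hence $c_f\le L_I<q_I$. The condition $L+w<U$ therefore holds at $(f,u_f)$, and $f$ can only have been retired because $P_f=u_f$. This proves \eqref{eq:claim}.

Let $D=\sum_{f\in K}b_f$. Since $A+D<q_{I_l}<q_I\le A+M$, we have $D<M$. Let $g=(k)$ be the member of $K$ of largest rank. Then $c_f>z_g$ for every $f\in K$. This is clear for $f=g$. If it failed for another $f$, then \eqref{eq:bc} would give
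\[
c_g\ge c_f+w(g,u_g)\ge A+2M-b_f-b_g>A+M>L_I,
\]
contrary to \eqref{eq:claim}.

Now follow the scan of $I_l$ from $e_{(l)}$ to $e_g$. It starts with $L$ larger by $D$ than in the scan of $I$. It retires each $f\in K$ at $e_f=(f,u_f)$, with ceiling $c_f+D$. Because $c_f>z_g$, these ceilings change no decision on the atoms of $I$ before $e_g$. So in this scan the members of $K$ have ceilings at most $L_I+D$, while the members of $I$ ranked before $g$ have ceilings at least $q_I+D>L_I+D$. If $(r)$ is a member of $K$ with the largest ceiling, it follows that $I=I_{lkr}$.

There are $\binom{m+1}{3}$ triples with $1\le l<r\le k\le m$, which gives the number of scans.
\end{proof}

\subsection{Proof of Theorem \ref{th:up}.}

We use the weighted Simes inequality \cite{bh,br}. The standard proof is included because Assumption \ref{as:prds} is a weak form of PRDS.

\begin{lemma}\label{lem:simes}
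Let $a_j\ge0$, $j\in I_0$, be constants with sum $\alpha$, and put $W(t)=\sum_{j\in I_0}a_j\mathbf 1\{P_j\le t\}$. Under Assumptions \ref{as:marg} and \ref{as:prds},
\[
\Pr\{W(t)\ge t\text{ for some }t>0\}\le\alpha .
\]
\end{lemma}

\begin{proof}
Let $\tau=\max\{t\ge0:W(t)\ge t\}$. Since $W$ is non-decreasing, the maximum exists and $W(\tau)=\tau$. Thus $\tau$ is a sum of some of the $a_j$. It is also non-increasing in the $p$-values. Fix $j\in I_0$, and let $t_1<\dots<t_n$ be the possible values of $\tau$ at which $F_j>0$. Put $g_r=\Pr(\tau\ge t_r\mid P_j\le t_r)$ and $g_{n+1}=0$. By PRDS, $\Pr(\tau>t_r\mid P_j\le t_r)\ge g_{r+1}$. With the convention $0/0=0$, and using $F_j(t_r)\le t_r$,
\[
E\,\frac{\mathbf 1\{P_j\le\tau\}}{\tau}\le\sum_{r=1}^n\Pr(\tau=t_r\mid P_j\le t_r)\le\sum_{r=1}^n(g_r-g_{r+1})\le1 .
\]
Hence $\Pr(\tau>0)=E\{W(\tau)/\tau\}\le\sum_ja_j=\alpha$.
\end{proof}

\begin{proof}[Proof of the theorem]
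\textbf{Step 1. The weights.}
Let $s=\inf\{t:\sum_{j\in I_0}F_j(t)>\alpha\}$. Then
\[
\sum_{j\in I_0}F_j(s-)\le\alpha\le\sum_{j\in I_0}F_j(s).
\]
Start from $a_j=F_j(s-)$, and raise these numbers to $F_j(s)$ one at a time, in index order, stopping when their sum equals $\alpha$. For some $h\in I_0$ we then have $a_j=F_j(s)$ for $j<h$, $a_j=F_j(s-)$ for $j>h$, and $F_h(s-)\le a_h\le F_h(s)$. We claim that every atom $e=(f,u)$ with $f\in I_0$ satisfies
\begin{equation}\label{eq:alt}
u\le a_f\qquad\text{or}\qquad a_j\le F_j[e]\ \text{ for all }j\in I_0\setminus\{f\}.
\end{equation}
If $u<s$, then $u=F_f(u)\le F_f(s-)\le a_f$. If $u>s$, then $a_j\le F_j(s)\le F_j[e]$. If $u=s$ and $f<h$, then $u=F_f(s)=a_f$. If $u=s$ and $f\ge h$, then $a_j=F_j(s-)=F_j[e]$ for $j>f$, and $a_j\le F_j(s)=F_j[e]$ for $j<f$. This proves \eqref{eq:alt}.

\medskip\noindent\textbf{Step 2. FWER control.}
Suppose that a true hypothesis is rejected, and let $i$ be the smallest rank of a true hypothesis. Then $S_i\le\alpha$, so for some $k\ge i$,
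\[
P_{(k)}+\sum_{j>k}G_{ji}\le\alpha .
\]
Apply \eqref{eq:alt} to $e_{(i)}$. In the first case, $W(P_{(i)})\ge a_{(i)}\ge P_{(i)}$. In the second case, $a_{(j)}\le G_{ji}$ for every true $H_{(j)}$ with $j>k$. Hence, whether or not $H_{(k)}$ is true,
\[
P_{(k)}\le\alpha-\sum_{j>k,\,(j)\in I_0}a_{(j)}=\sum_{j\le k,\,(j)\in I_0}a_{(j)}\le W(P_{(k)}).
\]
In both cases $W(t)\ge t$ for some $t>0$. By Lemma \ref{lem:simes}, the FWER is at most $\alpha$.

\medskip\noindent\textbf{Step 3. Domination.}
For $j>k\ge i$ we have $G_{ji}\le G_{jk}$. By \eqref{eq:GB} and \eqref{eq:T}, $S_i\le\min_{k\ge i}B_k$ and $S_i\le T_i$. This covers Procedures \ref{p:mhoch} and \ref{p:lex}. For Procedure \ref{p:scan}, (S3) shows that $q_{I_i}$ is the ceiling of some $(k)$, $k\ge i$, that is retired at its observed atom. By then the smaller atoms of $(k)$ have been passed, as have all atoms of $I_i$ preceding $e_{(i)}$. Hence $q_{I_i}\ge P_{(k)}+\sum_{j>k}G_{ji}\ge S_i$.
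\end{proof}

\subsection{Proof of Proposition \ref{pr:hommel}.}
\begin{proof}
(i) Suppose that the Hommel procedure rejects $H_{(i)}$ at level $\gamma=6\alpha/7$. For every $k\ge i$,
\[
S_i\le P_{(k)}+(m-k)P_{(i)}.
\]
If $n$ does not exist, then $S_i\le P_{(m)}\le\gamma$. Otherwise $P_{(i)}\le\gamma/n$. If $i>m-n$, taking $k=i$ gives $S_i\le\gamma$. If $i\le m-n$, the maximality of $n$ gives an $r\in\{1,\dots,n+1\}$ with $P_{(k)}\le r\gamma/(n+1)$, where $k=m-n-1+r\ge i$. For $r=1$ we get $S_i\le(n+1)P_{(k)}\le\gamma$. For $r\ge2$,
\[
S_i\le\frac{r\gamma}{n+1}+\frac{(n+1-r)\gamma}{n}\le\gamma\Big\{1+\frac{n-1}{n(n+1)}\Big\}\le\frac{7\gamma}{6}=\alpha ,
\]
because $n(n+1)-6(n-1)=(n-2)(n-3)\ge0$.

(ii) Let $\PP_1=\PP_2=\{\alpha/2,\,2\alpha/3,\,1\}$ and $\PP_3=\{9\alpha/20,\,1\}$, with all three hypotheses true. With probability $2\alpha/3$, draw $P_1$ and $P_2$ independently, each equal to $\alpha/2$ or $2\alpha/3$ with probabilities $3/4$ and $1/4$. Otherwise put $P_1=P_2=1$. Let $P_3$ be independent of $(P_1,P_2)$, with its null distribution. Assumption \ref{as:marg} holds. For each $j$, the conditional law of $P$ given $P_j\le t$ increases stochastically in $t$, so Assumption \ref{as:prds} holds.

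The Hommel procedure makes a rejection when $\min\{P_1,P_2\}=\alpha/2$, since then $P_{(2)}\le2\alpha/3$, which excludes $n=3$. This event has probability $(2\alpha/3)(15/16)=5\alpha/8$. The modified Bonferroni procedure rejects $H_3$ when $P_3=9\alpha/20$. A procedure dominating both has FWER at least
\[
\frac{5\alpha}{8}+\frac{9\alpha}{20}-\frac{9\alpha^2}{32},
\]
which exceeds $\alpha$ for $\alpha<4/15$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:mono}.}
\begin{proof}
Each procedure compares $\alpha$ with adjusted $p$-values that do not depend on $\alpha$, so it is $\alpha$-consistent. It remains to show that these adjusted $p$-values are non-decreasing functions of $P$.

For Procedure \ref{p:lex}, this follows from \eqref{eq:closure}, since every term in \eqref{eq:lambda} is non-decreasing in $x$. For Procedure \ref{p:scan}, (S4) shows that $y\le x$ implies $q_I(y)\le q_I(x)$. For Procedure \ref{p:up}, with $h=(i)$,
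\[
S_i=\min_{t\ge P_h}\Big\{t+\sum_{j:\,P_j>t}F_j[e_h]\Big\}.
\]
Indeed, the expression in braces at $t=P_{(k)}$ is at most the $k$th term in the definition of $S_i$. Conversely, at any $t\ge P_h$ it is at least the term with $k=\#\{j:P_j\le t\}$. Lowering $p$-values enlarges the range of $t$, removes terms from the sum, and cannot move $e_h$ later. So the adjusted $p$-value of $H_h$ cannot increase.
\end{proof}

\end{document}
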